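# A Counting Module Theorem for Positive Cycles and Common Outputs, and Its Four Possible Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The module theorem of answer set programming fails when modules share output atoms or lie on a common positive cycle. Moura and Damásio observed that models must carry extra information if these restrictions are to be lifted. We determine how much is needed for finite ground modules when stable models are to be preserved one to one. We annotate visible models with families of unfounded sets and prove a module theorem, based on natural join, that needs neither restriction. The semantics is fully abstract for normal, dual-normal and disjunctive programs, among others. We then classify all rule languages that contain facts and constraints and are closed under substitution of atoms and negative guards. The number of counters needed for an interface of $n$ atoms is $3^n$, $2^{(1+o(1))n\log n}$, $2^{n^2/4+O(n)}$ or $2^{2^n+O(n)}$, and no other growth occurs. Under the Exponential Time Hypothesis, the same four classes give the optimal dependence on treewidth $k$ for counting stable models: $2^{\Theta(k)}$, $2^{\Theta(k\log k)}$, $2^{\Theta(k^2)}$ and $2^{\Theta(2^k)}$.

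## 1 Introduction

A module system should let one replace a part of a program by a description of its behaviour at its interface. Gaifman and Shapiro (1989) achieved this for definite programs. In answer set programming (ASP) the central result is the module theorem of Oikarinen and Janhunen (2008): the stable models of a composition are the natural join of the stable models of its parts. It extends to disjunctive programs (Janhunen et al. 2009) and to general formulas (Babb and Lee 2012). These versions all require disjoint outputs and exclude positive cycles through different modules.

Moura and Damásio (2014) studied the composition $\uplus$ that drops both requirements. They proved that no operation on stable models computes it, and they handled common outputs by a program transformation, in the absence of cycles between modules. They left open a semantics that is compositional in general, suggesting SE-models as a candidate. They also proposed extensions to probabilistic reasoning, disjunction and general stable models.

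**Example 1.** A purchasing office regards a supplier as approved if it is certified. An audit office regards it as certified if it is approved. Each office, taking the other's verdict as an input, accepts the situation in which both statements hold. Together they must reject it, unless some further module independently approves or certifies the supplier. What should each office publish so that the outcomes of any such combination can be counted without access to its internal atoms? ∎

Counting is the appropriate requirement, because modular equivalence asks for a bijection between stable models and probabilistic inference sums over them.

The answer depends on the rules that modules may use. We consider every language of ground rules that contains facts and constraints and is closed under substitution of atoms and negative guards (Definition 1). We prove three things.

**(1) A module theorem.** Each module has a table of annotated visible models. Composition is the natural join of tables, even with common outputs and positive cycles. Hiding atoms and counting stable models are signed sums (Theorem 1).

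**(2) Full abstraction.** For the languages of Definition 9, which include normal, dual-normal and disjunctive programs, two modules have the same table exactly when they are modularly equivalent in every context of the language (Theorem 2).

**(3) A classification.** Let $d(n)$ be the number of counters that a compositional semantics needs for $n$ shared atoms (Definition 4). Every language lies on one of four levels, given by the first row below that applies to it (Theorems 3 and 4).

| Level | Unfounded sets of all rules closed under | Example | $\log_2 d(n)$ | Counting at width $k$ |
|---|---|---|---|---|
| 1 | subsets | no positive bodies | $n\log_2 3$ | $2^{\Theta(k)}$ |
| 2 | union | normal rules | $(1+o(1))\,n\log_2 n$ | $2^{\Theta(k\log k)}$ |
| 2 | intersection | dual-normal rules | $(1+o(1))\,n\log_2 n$ | $2^{\Theta(k\log k)}$ |
| 3 | symmetric difference | parity rules | $n^2/4+O(n)$ | $2^{\Theta(k^2)}$ |
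| 4 | none of these | disjunctive rules | $2^n+O(n)$ | $2^{\Theta(2^k)}$ |

The bounds on $d(n)$ are unconditional. The last column omits polynomial factors in the input size, and its lower bounds assume the Exponential Time Hypothesis (ETH).

Section 2 reviews modules and defines the cost of compositionality. Section 3 presents the module theorem, and Section 4 gives full abstraction and the classification. Section 5 discusses related work. Proofs are in the appendix.

## 2 Modularity in Answer Set Programming

Logarithms are binary, and $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise. A *family on* $M$ is a set of subsets of $M$ that contains $\emptyset$. It is *trivial* if it equals $\{\emptyset\}$, and it *avoids* $S$ if all its members are disjoint from $S$. The restriction of a family $C$ to $W$ is $C|_W=\{U\cap W\mid U\in C\}$.

### 2.1 Answer set programs and rule languages

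Programs are finite sets of ground rules. Following Ferraris (2005), a rule may be any propositional formula, which covers disjunction and aggregates. The reduct $R^Y$ replaces by $\bot$ every maximal subformula that is false in $Y$. The *unfounded sets* of a model $Y$ of $R$ form the family
$$\mathit{Unf}(R,Y)=\{U\subseteq Y\mid Y\setminus U\models R^Y\}.$$
Thus $U$ is unfounded iff $(Y\setminus U,Y)$ is an SE-model (Turner 2003). We use three immediate properties.

- A set is unfounded for $R$ iff it is unfounded for every rule of $R$.
- Whether $U\in\mathit{Unf}(r,Y)$ depends only on $U\cap At(r)$ and $Y\cap At(r)$.
- If $\sigma$ substitutes atoms for atoms, then $Y\models\sigma r$ iff $\sigma^{-1}Y\models r$. In that case $U\in\mathit{Unf}(\sigma r,Y)$ iff $\sigma^{-1}U\in\mathit{Unf}(r,\sigma^{-1}Y)$.

Consider a disjunctive rule with head atoms $A$ and positive body atoms $B$. If its body is false in $Y$, all subsets of $Y$ are unfounded. Otherwise
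$$U\text{ is unfounded}\iff A\cap Y\not\subseteq U\ \text{ or }\ B\cap U\ne\emptyset.\tag{1}$$
In particular, constraints remove models but never restrict unfounded sets.

A *guard* $G$ is a conjunction of literals $not\ a$ and $not\ not\ a$. The guarded rule $G\to r$ behaves like $r$ when $Y\models G$ and imposes nothing otherwise. The choice rule $\{a\}$ is the fact $a$ guarded by $not\ not\ a$. Its only effect is to keep $a$ out of unfounded sets.

**Definition 1 (Rule Language).** A *rule language* $\Gamma$ is a set of rules that contains all facts and constraints and is closed under adding guards and under substituting atoms for atoms, not necessarily injectively.

On a disjunctive rule, a guard amounts to extra negated body literals. Allowing these, the normal rules ($|A|\le1$) form a language, as do the disjunctive rules. So do the *dual-normal* rules (Fichte, Truszczyński and Woltran 2015), which are the constraints and the rules with $|B|\le1$.

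### 2.2 Modular logic programming

**Definition 2 (Module).** A *module* $\mathcal P=\langle R,I,O,H\rangle$ consists of a program $R$ and disjoint finite sets of input, output and hidden atoms, whose union $At(\mathcal P)$ contains $At(R)$. Its visible atoms are $V=I\cup O$. A model $Y\subseteq At(\mathcal P)$ of $R$ is *stable* if it has no nonempty unfounded set disjoint from $I$. The set of stable models is $AS(\mathcal P)$. If $R\subseteq\Gamma$, we call $\mathcal P$ a $\Gamma$-module.

This agrees with the usual definition for normal and disjunctive modules. The usual ban on input atoms in heads may be imposed, but we do not need it. The next two operations are those of Moura and Damásio (2014).

**Definition 3 (Composition and Hiding).** If $H_1\cap At(\mathcal P_2)=H_2\cap At(\mathcal P_1)=\emptyset$, then
$$\mathcal P_1\uplus\mathcal P_2=\langle R_1\cup R_2,\ (I_1\cup I_2)\setminus(O_1\cup O_2),\ O_1\cup O_2,\ H_1\cup H_2\rangle.$$
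For $S\subseteq V$,
$$\mathcal P\setminus S=\langle R\cup\{\{i\}\mid i\in I\cap S\},\ I\setminus S,\ O\setminus S,\ H\cup S\rangle.$$

Two modules are *modularly equivalent*, written $\equiv_m$, if they have the same inputs and outputs and, for each $M\subseteq V$, equally many stable models with visible part $M$.

### 2.3 Shortcomings

**Example 2 (A Positive Cycle).** The offices of Example 1 are
$$\mathcal P_1=\langle\{a\leftarrow c\},\{c\},\{a\},\emptyset\rangle,\qquad \mathcal P_2=\langle\{c\leftarrow a\},\{a\},\{c\},\emptyset\rangle.$$
Both have the stable models $\emptyset$ and $\{a,c\}$, so $\{a,c\}$ survives the join. It is not stable in $\mathcal P_1\uplus\mathcal P_2$. ∎

We measure the missing information by the rank of a connection matrix, in the sense of Freedman, Lovász and Schrijver (2007).

**Definition 4 (Dimension).** Fix a set $V$ of $n$ atoms. Index the rows and columns of a matrix by the $\Gamma$-modules with no inputs and outputs $V$. Let the entry at $(\mathcal P,\mathcal Q)$ be $|AS(\mathcal P\uplus\mathcal Q)|$, with hidden atoms renamed apart. The *dimension* $d_\Gamma(n)$ is the rank of this matrix over $\mathbb Q$.

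Equivalently, $d_\Gamma(n)$ is the least number of counters per module from which these entries can be computed bilinearly. It is finite by Theorem 1 below. It also governs nonlinear encodings.

**Lemma 1.** *Fix $\Gamma$ and $n$, and let $d=d_\Gamma(n)$. As $N\to\infty$, the modules with at most $N$ classical models give $\Theta(N^d)$ different rows of the matrix. Hence $d\log N\pm O(1)$ bits are necessary and sufficient to describe their behaviour.*

## 3 Allowing Positive Cycles and Common Outputs

### 3.1 Local models

A context cannot support hidden atoms, so we first discard the models that would need such support.

**Definition 5 (Local Model).** A model $Y\subseteq At(\mathcal P)$ of $R$ is *local* if no nonempty subset of $H$ is unfounded. Its *profile* is $(Y\cap V,\ \mathit{Unf}(R,Y)|_V)$.

**Lemma 2.**

*(a) A model is stable iff it is local and its profile $(M,C)$ has no nonempty $U\in C$ disjoint from $I$.*

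*(b) The local models of $\mathcal P_1\uplus\mathcal P_2$ are the unions of local models of $\mathcal P_1$ and $\mathcal P_2$ that agree on $V_1\cap V_2$. Profiles $(M_1,C_1)$ and $(M_2,C_2)$ yield the profile with $M=M_1\cup M_2$ and*
$$C=\{U\subseteq M\mid U\cap V_1\in C_1,\ U\cap V_2\in C_2\}.$$

*(c) Let $S\subseteq V$ and $W=V\setminus S$. A model is local for $\mathcal P\setminus S$ iff it is local for $\mathcal P$, say with profile $(M,C)$, and $D=\{U\in C\mid U\cap I\cap S=\emptyset\}$ has no nonempty member disjoint from $W$. Its new profile is $(M\cap W,D|_W)$.*

Counting the local models of each profile is therefore compositional. But there are doubly exponentially many profiles even for normal modules, and most of this information turns out to be unobservable by normal contexts.

### 3.2 Annotated models

**Definition 6 (Type).** The *types* are $\downarrow$, $\cup$, $\cap$, $\triangle$ and $*$. For the first four, a family is $\tau$-*closed* if it is closed under subsets, union, intersection or symmetric difference, respectively. Every family is $*$-closed. A set of rules *has type* $\tau$ if $\mathit{Unf}(r,Y)$ is $\tau$-closed for each of its rules $r$ and each model $Y\subseteq At(r)$ of $r$.

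Power sets and trivial families are $\tau$-closed. The property is preserved by intersections of families, by restrictions, and by preimages under the maps $U\mapsto U\cap W$ and $U\mapsto\sigma^{-1}U$. It follows that rules of type $\tau$ generate a language of type $\tau$, and that modules in that language have $\tau$-closed profiles.

By (1), normal rules have type $\cup$, dual-normal rules have type $\cap$, and disjunctive rules without positive bodies have type $\downarrow$.

**Definition 7 (Annotation and Table).** A $\tau$-*annotation* of $M$ is a family $F$ on $M$ of the following form, with coefficient $\mu(F)$.

| $\tau$ | Condition on $F$ | $\mu(F)$ |
|---|---|---|
| $\downarrow$ | nonempty members are singletons | $(-1)^{\lvert F\rvert-1}$ |
| $\cup$ | any two members are nested (a chain) | $(-1)^{\lvert F\rvert-1}$ |
| $\cap$ | any two members are nested or disjoint (laminar) | $(-1)^{\lvert F\rvert-1}$ |
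| $\triangle$ | a subspace of $\mathbb F_2^M$, of dimension $j$ | $(-1)^j2^{j(j-1)/2}$ |
| $*$ | none | $(-1)^{\lvert F\rvert-1}$ |

An *annotated interpretation* over $V$ is such a pair $(M,F)$ with $M\subseteq V$. Its restriction to $W$ is $(M,F)|_W=(M\cap W,F|_W)$. The *table* of $\mathcal P$ is
$$T_{\mathcal P}(M,F)=\text{the number of local models with a profile }(M,C)\text{ such that }F\subseteq C.$$

Every $\tau$-annotation is $\tau$-closed, and its restrictions are $\tau$-annotations. We omit $\tau$ when it is clear. The coefficients are chosen so that unstable models cancel.

**Lemma 3.** *If $C$ is $\tau$-closed, then $\sum_{F\subseteq C}\mu(F)=[C\text{ is trivial}]$, where $F$ ranges over $\tau$-annotations.*

### 3.3 The module theorem

**Theorem 1 (Counting Module Theorem).** *Let $\mathcal P,\mathcal P_1,\mathcal P_2$ be modules whose rules have type $\tau$.*

*(a) Whenever $\mathcal P_1\uplus\mathcal P_2$ is defined, every annotated interpretation $\rho$ over $V_1\cup V_2$ satisfies*
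$$T_{\mathcal P_1\uplus\mathcal P_2}(\rho)=T_{\mathcal P_1}(\rho|_{V_1})\cdot T_{\mathcal P_2}(\rho|_{V_2}).$$

*(b) Let $S\subseteq V$ and $W=V\setminus S$. Every annotated interpretation $(M',G)$ over $W$ satisfies*
$$\mu(G)\,T_{\mathcal P\setminus S}(M',G)=\sum_{\substack{(M,F)|_W=(M',G)\\ F\text{ avoids }I\cap S}}\mu(F)\,T_{\mathcal P}(M,F).$$

*(c) The number of stable models of $\mathcal P$ with visible part $M$ is*
$$\sum_{F\text{ avoids }I}\mu(F)\,T_{\mathcal P}(M,F).$$

Part (a) is the natural join of relations with multiplicities. Programs are still combined by union and their meanings by join, with no renaming of outputs and no condition on dependencies.

**Example 3.** Take $\tau=\cup$ and $M=\{a,c\}$ in Example 2. The unfounded sets are $\emptyset,\{c\},M$ for $\mathcal P_1$ and $\emptyset,\{a\},M$ for $\mathcal P_2$. The annotations that survive the join are $\{\emptyset\}$ and $\{\emptyset,M\}$, so $M$ is counted $1-1=0$ times. Now join a third module with the fact $a$, making $a$ a common output. Only $\{\emptyset\}$ survives, and $M$ is counted once. ∎

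The proof treats each local model separately, so it also covers the weighted counts used in probabilistic inference. Give atoms weights $w(a)$, and count each model with the product of the weights of its true hidden atoms. Parts (a) and (c) are unchanged, and each summand in (b) acquires the factor $\prod_{a\in M\cap S}w(a)$.

## 4 Classifying Rule Languages by the Cost of Composition

**Definition 8 (Level).** A language has *level 1* if it has type $\downarrow$. Otherwise it has *level 2* if it has type $\cup$ or type $\cap$. Failing that, it has *level 3* if it has type $\triangle$, and *level 4* if it does not.

**Example 4.** We list unfounded sets for the model in which all atoms of the rule are true.

- The rule $a\leftarrow b$ has $\emptyset,\{b\},\{a,b\}$. So normal and dual-normal programs have level 2.
- The parity rule $(a\leftrightarrow b)\leftrightarrow c$ has the subsets of even size. Its other models are singletons, so it generates a language of level 3.
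- For $a\vee b$, the unfounded sets are closed under neither $\cup$ nor $\triangle$. For $a\leftarrow b,c$, they are not closed under $\cap$. So disjunctive programs have level 4. ∎

### 4.1 Extra module operations

Let $\mathcal P_1,\dots,\mathcal P_m$ be $\Gamma$-modules with no inputs, outputs $V$ and hidden atoms renamed apart. Their *sum* is the $\Gamma$-module built as follows. Introduce $\lceil\log m\rceil$ hidden *selector* atoms with choice rules, and give each $j$ its own truth assignment to them, its *code*. Guard the rules of $\mathcal P_j$ by the code of $j$. Add constraints that forbid unused codes and make the hidden atoms of $\mathcal P_j$ false under every other code.

A model of the sum is then a code $j$ together with a model of $\mathcal P_j$, and the two models have the same unfounded sets. Hence tables add. By Lemma 2, so do the numbers of stable models in any context.

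A family $C$ on $M$ is *definable* in $\Gamma$ if some $\Gamma$-module with no inputs and outputs $M$ has exactly one model, and that model is local with profile $(M,C)$. Hidden atoms are weaker here than existentially quantified variables, since locality forbids a nonempty unfounded set made of them alone.

**Lemma 4.**

*(a) At levels 2, 3 and 4, the equality family $\{\emptyset,\{a,b\}\}$ on $\{a,b\}$ is definable.*

*(b) At level 3, every $\triangle$-closed family is definable.*

*(c) At level 4, every family is definable.*

### 4.2 Full abstraction

**Definition 9 (Complete Language).** A language $\Gamma$ is $\tau$-*complete* in each of these cases:

- $\tau={\downarrow}$ and $\Gamma$ has level 1;
- $\tau=\cup$, and $\Gamma$ has type $\cup$ and contains $a\leftarrow c$ for distinct atoms $a,c$;
- $\tau=\cap$, and $\Gamma$ has type $\cap$ and contains $a\vee b\leftarrow c$ for distinct atoms $a,b,c$;
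- $\tau=\triangle$ and $\Gamma$ has level 3;
- $\tau=*$ and $\Gamma$ has level 4.

**Theorem 2 (Full Abstraction).** *Let $\Gamma$ be $\tau$-complete.*

*(a) Two $\Gamma$-modules $\mathcal P,\mathcal Q$ with the same inputs and outputs have the same table iff $\mathcal P\uplus\mathcal X\equiv_m\mathcal Q\uplus\mathcal X$ for every $\Gamma$-module $\mathcal X$ for which both sides are defined.*

*(b) The dimension $d_\Gamma(n)$ is exactly the number of $\tau$-annotated interpretations over $n$ atoms.*

For example, three shared atoms need exactly 27 counters at level 1, 51 for normal programs, 95 for dual-normal programs and 159 for disjunctive programs.

**Example 5.** Over the outputs $\{a,b\}$, let $\mathcal P$ be the sum of $\{a\leftarrow b\}$ and $\{b\leftarrow a\}$. Let $\mathcal Q$ be the sum of $\{a\leftarrow b,\ b\leftarrow a\}$ and the empty program. Their profiles differ. No chain contains both $\{a\}$ and $\{b\}$, however, so their $\cup$-tables agree and no normal context separates them. The context $a\vee b$ does: it gives $\mathcal Q$ a stable model with visible part $\{a,b\}$ and gives $\mathcal P$ none. ∎

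### 4.3 The four levels

**Theorem 3 (Classification).** *Let $\Gamma$ be any rule language.*

1. *At level 1, $d_\Gamma(n)=3^n$.*
2. *At level 2, $\mathrm{Bell}(n+1)\le d_\Gamma(n)\le n!\,2^{O(n)}$, so $d_\Gamma(n)=2^{(1+o(1))n\log n}$.*
3. *At level 3, $d_\Gamma(n)=\sum_j\binom nj g_j=2^{n^2/4+O(n)}$, where $g_j$ is the number of subspaces of $\mathbb F_2^j$.*
4. *At level 4, $d_\Gamma(n)=\sum_j\binom nj2^{2^j-1}=2^{2^n+O(n)}$.*

One consequence is that normal programs lie at a sharp boundary. They have neither type $\cap$ nor type $\triangle$. So adding to their language any rule that is not of type $\cup$ makes the dimension doubly exponential, while adding any rules of type $\cup$ leaves it unchanged.

**Shortcomings revisited.** SE-models are compositional as long as all atoms are retained (Turner 2003). At the interface, an SE-model $(M\setminus U,M)$ corresponds to the annotation $\{\emptyset,U\}$. These annotations are not enough, even to decide whether a stable model exists.

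**Corollary 1.** *For every $n\ge1$ there are two normal modules with hidden atoms and the same $n$ outputs such that:*

- *their $\cup$-tables agree on all chains with fewer than $n$ nonempty members;*
- *in some normal context, one has a stable model and the other has none.*

*For $n\ge2$, they have the same SE-models restricted to the visible atoms, with the same multiplicities.*

### 4.4 Complexity

A *tree decomposition* of a program is a tree of sets of atoms, called bags. The atoms of each rule lie together in some bag, and the bags containing any given atom form a subtree. The *width* is the largest bag size minus one. ETH implies that satisfiability of 3-CNF formulas with $m$ variables cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi and Zane 2001).

**Theorem 4.** *Fix a rule language $\Gamma$. Let $e(k)$ be $k$, $k\log k$, $k^2$ or $2^k$ for level 1, 2, 3 or 4, respectively. Consider inputs of size $N$ consisting of a program in $\Gamma$ and a tree decomposition of width $k\ge2$.*

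*(a) The stable models can be counted in time $2^{O(e(k))}N^{O(1)}$.*

*(b) Under ETH, they cannot be counted in time $2^{o(e(k))}N^{O(1)}$.*

## 5 Conclusions and Future Work

Positive cycles and common outputs are compatible with a module theorem based on natural join, once models are annotated with unfounded sets. For the ground languages of Definition 1, the information needed to preserve counts has one of four growth rates, decided by a closure test on the rules.

Moura and Damásio (2015) later returned to positive cycles between modules. The profiles of Section 3.1 are not new in substance. They correspond to relativized SE-models (Eiter, Fink and Woltran 2007) and to the tables of Jakl, Pichler and Woltran (2009). The work closest to Theorem 2 is the characterization of visible strong equivalence by Bomanson, Janhunen and Niemelä (2020), which also compares stable models one to one. Our contribution is to identify which statistics of profiles a language can observe, to show that these compose, and to classify their number. Inclusion–exclusion over cycles was used for counting answer sets by Fichte et al. (2023).

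Some cases of Theorem 4 were known. For disjunctive programs, Jakl, Pichler and Woltran (2009) gave a doubly exponential algorithm, and the corresponding lower bound is discussed by Hecher (2022). For normal programs, deciding consistency has dependence $2^{\Theta(k\log k)}$ under ETH (Fichte and Hecher 2019; Hecher 2022). Truszczyński (2011) and Bannach et al. (2026) classify classes of programs by their unparameterized decision and counting complexity. We know of no earlier classification of rule languages by dimension or by dependence on treewidth.

Our tools are classical. Lemma 3 is a Möbius function identity (Rota 1964). The rank computations use the factorization of Wilf (1968), and the nonsingularity of the partition matrix is known from Dowling and Wilson (1975). Lemma 4 adapts the construction of Geiger (1968) and reproves a small part of the classification of Post (1941), in the manner of work following Schaefer (1978). Curticapean, Lindzey and Nederlof (2018) earlier turned matrix rank into lower bounds for counting.

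Three questions remain. We do not determine the exact dimension of the level 2 languages outside Definition 9. The lower bounds in Theorem 4 concern counting, and the classification for consistency may differ. Finally, we have not treated non-ground modules over infinite domains.

## A Proofs

**Proof of Lemma 1.** Choose $d$ columns that span the column space. A row is determined by its entries in them. For a module with at most $N$ models, these entries are nonnegative integers of size $O(N)$. This gives $O(N^d)$ rows.

Conversely, choose $d$ modules with independent rows, each having at most $c$ models. Form the sums (Section 4.1) in which each occurs between 1 and $\lfloor N/(cd)\rfloor$ times. These sums have at most $N$ models and pairwise different rows, and there are $\Omega(N^d)$ of them. □

**Proof of Lemma 2.** (a) A nonempty unfounded set disjoint from $I$ either lies in $H$ or restricts to a nonempty member of $C$ disjoint from $I$. Conversely, every such member of $C$ comes from such an unfounded set.

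(b) The modules share only the atoms $V_1\cap V_2$. So the models of the composition correspond bijectively to pairs of models that agree there. A set $U$ is unfounded iff $U\cap At(\mathcal P_i)$ is unfounded in $\mathcal P_i$ for $i=1,2$. For $U\subseteq H_1\cup H_2$ these parts are $U\cap H_1$ and $U\cap H_2$. As $\emptyset$ is always unfounded, the union is local iff both parts are. For a given visible part of $U$, its two hidden parts can be chosen independently, which gives the formula for $C$.

(c) The added choice rules leave the models unchanged and retain exactly the unfounded sets disjoint from $I\cap S$. Their restrictions to $V$ form $D$. A nonempty retained set inside $H\cup S$ either lies in $H$ or restricts to a nonempty member of $D$ disjoint from $W$. Conversely, either situation yields such a set. Restricting further to $W$ gives the profile. □

**Proof of Lemma 3.** For trivial $C$ the sum is $\mu(\{\emptyset\})=1$. Let $C$ be nontrivial.

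If $\tau=\triangle$ and $C$ has dimension $m\ge1$, the $q$-binomial theorem gives
$$\sum_j\binom mj_{\!2}(-1)^j2^{j(j-1)/2}=\prod_{i=0}^{m-1}(1-2^i)=0.$$

Otherwise choose a nonempty $U_0\in C$: a singleton for $\downarrow$, the largest member for $\cup$, a minimal nonempty member for $\cap$, and any nonempty member for $*$. In the case $\cap$, minimality shows that every member of $C$ contains $U_0$ or is disjoint from it. So in all four cases, adding or removing $U_0$ maps annotations inside $C$ to annotations inside $C$. This involution reverses $\mu$, so the sum is 0. □

**Proof of Theorem 1.** (a) In Lemma 2(b), $F\subseteq C$ holds iff $F|_{V_1}\subseteq C_1$ and $F|_{V_2}\subseteq C_2$. For a fixed visible part, the two local models are chosen independently.

(b) Fix a local model of $\mathcal P$ with profile $(M,C)$, where $M\cap W=M'$. The family $D$ of Lemma 2(c) is $\tau$-closed. Let $\lambda=1$ if the model is local for $\mathcal P\setminus S$, and $\lambda=0$ otherwise. Its contributions to the two sides of (b) agree if
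$$\sum_{F\subseteq D,\ F|_W=G}\mu(F)=\lambda\,\mu(G)\,[G\subseteq D|_W].\tag{2}$$

Take any annotation $G_0$ of $M'$ and sum each side of (2) over the annotations $G\subseteq G_0$. The left side becomes the sum of $\mu(F)$ over the annotations inside the $\tau$-closed family
$$D_0=\{U\in D\mid U\cap W\in G_0\}.$$
By Lemma 3 this is $[D_0\text{ is trivial}]$. By the same lemma, the right side becomes $\lambda\,[G_0\cap D|_W\text{ is trivial}]$.

These values are equal. A nonempty $U\in D_0$ with $U\cap W=\emptyset$ exists iff $\lambda=0$, and one with $U\cap W\ne\emptyset$ exists iff $G_0\cap D|_W$ is nontrivial. As the summed identity holds for every $G_0$, equation (2) follows by induction on $|G|$.

(c) A local model with profile $(M,C)$ contributes the sum of $\mu(F)$ over the annotations inside $\{U\in C\mid U\cap I=\emptyset\}$. By Lemmas 3 and 2(a), this is 1 if the model is stable and 0 otherwise. □

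**Proof of Lemma 4.** We use a hidden fact $t$ and a hidden atom $f$. Constraints force $f$ to be false and all other atoms to be true. So there is at most one model, and neither $t$ nor $f$ belongs to an unfounded set.

(a) Since $\Gamma$ does not have type $\downarrow$, there are $r\in\Gamma$, a model $Y\subseteq At(r)$ and sets $U'\subset U$ such that $U$ is unfounded and $U'$ is not. In $r$, substitute $a$ for the atoms of $U'$, $b$ for those of $U\setminus U'$, $t$ for those of $Y\setminus U$, and $f$ for the rest. The forced interpretation satisfies this instance. The set $\{a,b\}$ is unfounded for it and $\{a\}$ is not. Adding the instance with $a$ and $b$ exchanged gives the equality family.

(b), (c) Boolean functions act on subsets of $Y$ coordinatewise. Let $\mathrm{Pol}$ be the set of functions under which all families $\mathit{Unf}(r,Y)$, for $r\in\Gamma$, are closed. It contains the projections and the constant 0, and it is closed under composition. Since $\Gamma$ contains facts, $g(0,\dots,0)=0$ for all $g\in\mathrm{Pol}$. At levels 3 and 4, neither $\wedge$ nor $\vee$ is in $\mathrm{Pol}$.

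Write $g\in\mathrm{Pol}$ as a multilinear polynomial over $\mathbb F_2$. Suppose it has a monomial of degree at least 2, and choose one of least such degree. Set all variables outside it to 0, call one of its variables $x$, and identify the others with $y$. The result $xy+\alpha x+\beta y$ lies in $\mathrm{Pol}$. It is $x\wedge y$, $x\vee y$ or, up to symmetry, $x\wedge\neg y$. The last gives $x\wedge\neg(x\wedge\neg y)=x\wedge y$, so each case is impossible.

Hence $\mathrm{Pol}$ consists of linear forms. At level 3 it contains $x+y$, and therefore all linear forms. At level 4 it contains only projections and 0, since a form with two or more variables would yield $x+y$.

Now let $C$ be the family on $M$ to be defined. If it is trivial, use facts. Otherwise let $U_1,\dots,U_m$ be a basis of $C$ at level 3, and the nonempty members of $C$ at level 4. In both cases:

$(\dagger)$ As $g$ ranges over the $m$-ary members of $\mathrm{Pol}$, the sets $g(U_1,\dots,U_m)$ are exactly the members of $C$, and $\emptyset$ arises only from $g=0$.

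Introduce hidden atoms $h_z$ for $z\in\{0,1\}^m$, and identify a set of them with its characteristic function on $\{0,1\}^m$. For each $m$-ary $g\notin\mathrm{Pol}$, choose $r$, $Y$ and $D_1,\dots,D_m\in\mathit{Unf}(r,Y)$ with $g(D_1,\dots,D_m)\notin\mathit{Unf}(r,Y)$. Add the instance of $r$ that replaces each $y\in Y$ by $h_{([y\in D_1],\dots,[y\in D_m])}$ and all other atoms by $f$.

The forced interpretation satisfies this instance. A function $g'$ is unfounded for it iff $g'(D_1,\dots,D_m)\in\mathit{Unf}(r,Y)$. So the instance rejects $g$ and accepts every $m$-ary member of $\mathrm{Pol}$. Together, these finitely many instances accept exactly those members.

Finally, use (a) to equate each $a\in M$ with $h_{([a\in U_1],\dots,[a\in U_m])}$. The unfounded sets now correspond to the $m$-ary $g\in\mathrm{Pol}$ and have visible parts $g(U_1,\dots,U_m)$. By $(\dagger)$, the unique model is local and has profile $(M,C)$. □

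**Proof of Theorem 2.** For each annotated interpretation $(M,F)$ over $V$ we construct a $\Gamma$-module $\mathcal X_{M,F}$, with no inputs and outputs $V$, such that
$$T_{\mathcal X_{M,F}}(M',G)=[M'=M\text{ and }G\subseteq F].\tag{3}$$
Constraints force the visible part to be $M$. The other rules depend on $\tau$.

*Case $\downarrow$.* Add the fact $a$ for each $a\in M$ with $\{a\}\notin F$. The unfounded singletons are then exactly those in $F$.

*Case $\cup$.* For $a,c\in M$, add $a\leftarrow c$ if every member of $F$ that contains $a$ also contains $c$. Add the fact $a$ if no member contains $a$. By (1), all members of $F$ are unfounded. Conversely, let $U\ne\emptyset$ be unfounded. Each $a\in U$ lies in a least member $U_a$ of $F$, and $U_a\subseteq U$. The largest $U_a$ equals $U$, so $U\in F$.

*Case $\cap$.* For $a,b,c\in M$, not necessarily distinct, add $a\vee b\leftarrow c$ if every member of $F$ that contains $a$ and $b$ also contains $c$. If no member contains both, add $a\vee b\leftarrow t$ with a hidden fact $t$. All members of $F$ are unfounded. Conversely, let $U\neq\emptyset$ be unfounded and fix $a\in U$. The members of $F$ containing $a$ form a chain. For each $b\in U$ there is a least one, $U_b$, that also contains $b$, and $U_b\subseteq U$. The largest $U_b$ equals $U$, so $U\in F$.

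*Cases $\triangle$ and $*$.* Apply Lemma 4 to $F$.

(a) If the tables agree, Theorem 1(a) and (c) give modular equivalence in every context. Conversely, take $\mathcal X_{M,F}$ with fresh hidden atoms. Then $\mathcal P\uplus\mathcal X_{M,F}$ has no inputs, and
$$|AS(\mathcal P\uplus\mathcal X_{M,F})|=\sum_{G\subseteq F}\mu(G)\,T_{\mathcal P}(M,G).\tag{4}$$
Since $\mu$ never vanishes, these numbers determine $T_{\mathcal P}(M,F)$ by induction on $|F|$.

(b) For modules with no inputs and outputs $V$, Theorem 1 gives
$$|AS(\mathcal P\uplus\mathcal Q)|=\sum_{(M,F)}T_{\mathcal P}(M,F)\,\mu(F)\,T_{\mathcal Q}(M,F).\tag{5}$$
So the rank is at most the number of annotated interpretations. On the modules $\mathcal X_{M,F}$ the matrix is $Z\,\mathrm{diag}(\mu)\,Z^{\mathsf T}$, where $Z$ is given by (3). When ordered by $|F|$, the matrix $Z$ is triangular with unit diagonal. The product is therefore nonsingular. □

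**Proof of Theorem 3.** At levels 1, 3 and 4, apply Theorem 2(b) and count. For $\downarrow$, each atom is outside $M$, or in $M$ with its singleton in $F$, or in $M$ with its singleton not in $F$. A set of size $j$ has $g_j=2^{j^2/4+O(j)}$ annotations of type $\triangle$ and $2^{2^j-1}$ of type $*$.

Consider level 2. Equation (5) needs only that $\Gamma$ has type $\tau$. Chains are laminar, so for the upper bound it suffices to count laminar families. Such a family has at most $2n$ nonempty members. It can be written by listing the atoms of $M$ in a suitable order and bracketing each nonempty member. This gives at most $n!\,2^{O(n)}$ annotated interpretations.

For the lower bound, add a new symbol $0$ to $V$. For a partition $\pi$ of $V\cup\{0\}$, let $C_\pi$ consist of the unions of blocks other than the block of $0$. Facts and Lemma 4(a) define $C_\pi$ by a module $\mathcal P_\pi$. By Lemma 2, $|AS(\mathcal P_\pi\uplus\mathcal P_\sigma)|$ is 1 if the finest common coarsening of $\pi$ and $\sigma$ has a single block, and 0 otherwise.

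Put $c(\kappa)=(-1)^{b-1}(b-1)!$ for a partition $\kappa$ with $b$ blocks. The sum of $c(\kappa)$ over all partitions of a nonempty set is 1 if the set is a singleton and 0 otherwise (Rota 1964). Hence
$$|AS(\mathcal P_\pi\uplus\mathcal P_\sigma)|=\sum_\kappa[\kappa\text{ coarsens }\pi]\;c(\kappa)\;[\kappa\text{ coarsens }\sigma].$$
This is again a product of a unit triangular matrix, a nonsingular diagonal matrix and the transpose of the first. Its rank is $\mathrm{Bell}(n+1)=2^{(1-o(1))n\log n}$. □

**Proof of Corollary 1.** Let $F$ be a maximal chain on $V$, so that it has $n$ nonempty members. Let $\mathcal P^+$ and $\mathcal P^-$ be the sums of the modules $\mathcal X_{V,F'}$ over the annotations $F'\subseteq F$ with $\mu(F')=1$ and $\mu(F')=-1$, respectively. By (3), their tables differ at $(V,G)$ by $\sum_{G\subseteq F'\subseteq F}\mu(F')$. This vanishes unless $G=F$, and all entries with $M\neq V$ are 0.

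By (4) and Lemma 3, $\mathcal X_{V,F'}\uplus\mathcal X_{V,F}$ has a stable model iff $F'$ is trivial. So $\mathcal P^+\uplus\mathcal X_{V,F}$ has one and $\mathcal P^-\uplus\mathcal X_{V,F}$ has none.

The only hidden atoms are selectors, which lie in no unfounded set. So the multiplicity of the visible SE-model $(V\setminus U,V)$ is the table entry at $(V,\{\emptyset,U\})$. □

**Proof of Theorem 4(a).** Choose a type of $\Gamma$ that witnesses its level. The annotated interpretations over a bag can be listed in time $2^{O(e(k))}$, using labellings of atoms, bracketed lists, bases or truth tables.

Root the decomposition and assign each rule to a bag that contains its atoms. With each node associate the module consisting of the rules assigned within its subtree. Its outputs are the bag, and the other atoms of the subtree are hidden.

This module arises from those of the children by hiding their atoms outside the bag and composing with the rules of the node itself. The compositions are defined because the bags containing an atom form a subtree. The table of the node's own rules is found by evaluating reducts, since no hidden atoms are involved. Theorem 1(a) and (b) then give all tables bottom up, and (c) gives the count at the root. Each step takes polynomially many operations in the table size, on integers of polynomial length. □

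**Proof of Theorem 4(b).** Let $\varphi$ be a 3-CNF formula with $m$ variables and no empty or repeated clauses. We reduce its satisfiability to at most two counting instances. They are constructed in time $2^{o(m)}$ and have width $k$ with $e(k)=O(m)$. An algorithm with the stated running time would then contradict ETH.

At level 1, use a choice rule for each variable, a constraint for each clause and a single bag. Assume from now on that the level is 2, 3 or 4.

*Encoding.* We divide the variables into blocks, padding with dummy variables. We add clauses $v\vee\neg v$ so that every block occurs in a clause. We use atoms $V=L\cup X$, all forced to be true, and describe a family on $V$ by a condition on the characteristic vectors of its members.

For each block $i$ and truth assignment $\alpha$ to it we specify a family $E_{i,\alpha}$. We also specify a set $\mathcal K$ of *tests*, which are families whose conditions mention only $L$.

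- *Level 2.* Blocks have $b=\lfloor\frac12\log m\rfloor$ variables. The set $L$ has an atom $\ell_\alpha$ for each $\alpha\in\{0,1\}^b$, and $X$ has an atom $x_i$ for each block. The condition of $E_{i,\alpha}$ is $x_i=\ell_\alpha$. The tests are $\ell_\alpha=0$ for each $\alpha$, and $\ell_\alpha=\ell_\beta$ for each unordered pair $\alpha\ne\beta$.
- *Level 3.* Blocks have $b=\lceil\sqrt m\,\rceil$ variables. Here $L=\{\ell_1,\dots,\ell_b\}$, and $X$ has an atom $x_i$ for each block. The condition of $E_{i,\alpha}$ is $x_i=\alpha\cdot\ell$ over $\mathbb F_2$. The tests are $\alpha\cdot\ell=0$ for $\alpha\ne0$.
- *Level 4.* Blocks have $b=1$ variable and are indexed by the nonempty subsets $A$ of $L$, where $|L|=\lceil\log(m+1)\rceil$. Here $X=\{x\}$. A set $U$ belongs to $E_{A,\alpha}$ iff $U\ne\{x\}$ and, in case $U\cap L=A$, also $[x\in U]=\alpha$. The tests are $U\cap L\ne A$ for nonempty $A$.

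Three properties hold in every case.

(i) If one $\alpha_i$ is chosen for each block, every subset of $L$ extends to exactly one member of $\bigcap_iE_{i,\alpha_i}$, and $\emptyset$ extends to $\emptyset$.

(ii) If $\alpha\ne\beta$, then $E_{i,\alpha}\cap E_{i,\beta}$ is contained in a test.

(iii) The following number is not zero:
$$\nu=\sum_{\mathcal S\subseteq\mathcal K}(-1)^{|\mathcal S|}\,[\text{no nonempty subset of }L\text{ passes all tests in }\mathcal S].$$

The first two follow directly from the definitions. For (iii), let $s=|L|$. At level 2, the contributing sets $\mathcal S$ are the edge sets of connected graphs on $L\cup\{0\}$, whose signed count is $(-1)^s s!$ (Rota 1964). At level 4, only $\mathcal S=\mathcal K$ contributes. At level 3, let $\nu(Q)$ be the signed count of the sets of nonzero vectors that span a subspace $Q$. Then $\sum_{Q'\subseteq Q}\nu(Q')=[Q=0]$. This recurrence determines $\nu(Q)$, so Lemma 3 gives $\nu=\nu(\mathbb F_2^s)=(-1)^s2^{s(s-1)/2}$.

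*Modules for the families.* Each $E_{i,\alpha}$ and each test is defined by a module of size $O(|V|)$, with a tree decomposition whose bags consist of $V$ and $O(1)$ further atoms. The constants depend only on $\Gamma$.

At level 2 this follows from Lemma 4(a). At levels 3 and 4, compute the required values by chains of binary gates, each step reading one more atom of $L$. Use $+$ at level 3. At level 4, compute $[U\cap L=A]$ by starting from an atom of $A$ and using the gates $y\wedge z$ and $y\wedge\neg z$, and compute $[U\cap L\ne\emptyset]$ with $\vee$. The condition is then a relation on at most three values that contains the zero tuple, and it is linear at level 3.

Lemma 4 supplies fixed modules for these relations and for the graphs of the gates. Every gate maps $(0,0)$ to 0, so no nonempty unfounded set is disjoint from $V$. The gate outputs can therefore be hidden, by Lemma 2(c). Placing the gate modules in consecutive bags gives the decomposition.

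*The program.* For each clause, take the sum over all assignments to its at most three blocks that satisfy it. The summand for an assignment is the composition of the modules for the corresponding families $E_{i,\alpha}$. For each test $K$, take the sum of modules for $2^V$ and for $K$, with a single selector $z_K$ that is true for $K$. Compose all these sums.

By Lemma 2, a local model chooses one summand for each clause and a set $\mathcal S$ of tests. It is stable iff the intersection of the chosen families is trivial. Count stable models with the sign $(-1)^{|\mathcal S|}$, and fix the choices for the clauses.

If two clauses disagree on a block, then by (ii) the intersection of their families lies inside some test $K$. Switching $z_K$ preserves stability and reverses the sign, so the total contribution is 0. If all clauses agree, their choices form a satisfying assignment of the padded formula, and each such assignment arises once. By (i), the contribution is then $\nu$.

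The signed count is therefore $\nu$ times the number of satisfying assignments. By (iii), it is nonzero iff $\varphi$ is satisfiable.

*Removing signs.* List the test selectors as $z_1,\dots,z_r$. Add atoms $p_0,\dots,p_r$ with choice rules, and constraints expressing $p_0=0$ and $p_j=p_{j-1}+z_j \pmod 2$. Every stable model extends uniquely. Requiring $p_r=0$ or $p_r=1$ gives two programs in $\Gamma$ whose counts differ by the signed count.

*Width and size.* Within each sum, attach the decompositions of its component modules to a new root bag $V$, and add its at most $3b$ selectors to all these bags. Form a path with the bags $V\cup\{z_j,p_{j-1},p_j\}$. Attach the sum for the $j$-th test to the $j$-th bag, and attach the sums for the clauses anywhere on the path. The width is $|V|+O(b)$.

| Level | Width $k$ | Size and construction time |
|---|---|---|
| 2 | $O(m/\log m)$ | $m^{O(1)}$ |
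| 3 | $O(\sqrt m)$ | $2^{O(\sqrt m)}$ |
| 4 | $\log m+O(1)$ | $m^{O(1)}$ |

In each case $e(k)=O(m)$ and the construction takes time $2^{o(m)}$, as required. □
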